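# Escaping unknown discontinuous regions of subanalytic blackboxes at a stretched exponential rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some blackbox problems require a solution to stay at a prescribed distance from the unknown region where the outputs jump or vary sharply. This remoteness constraint cannot be evaluated. The main known result, proved for DiscoMads, states that a limit point locally minimizes the constraint violation. It provides neither a rate nor a feasible iterate.

This work proposes an algorithm for bounded domains in $\mathbb R^n$, called DiscoPoly, which combines bisection with auxiliary polynomials. Suppose that the domain is compact and that the output vector is bounded, subanalytic and quasi-continuous, so that corners and cusps are allowed. Then, for every $\gamma<1/(n(n+1))$ and all large $N$, the remoteness constraint, the least violation and the globally optimal value are obtained within $\exp(-N^\gamma)$ after $N$ evaluations. If the optimal value is approached by strictly feasible points, then all but finitely many iterates are exactly feasible. For semianalytic epigraphs, every $\gamma<1/n$ is achieved, and no deterministic method recovers the constraint with an exponent above $1/n$. Under piecewise continuity alone, no convergent deterministic method has a guaranteed rate or eventually feasible iterates. Only evaluations are counted, and arithmetic is exact.

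**Keywords**

blackbox optimization, discontinuous functions, subanalytic sets, evaluation complexity

## 1 Introduction

### Motivation

The simulated response of a nonlinear system may jump when a design variable crosses a threshold, for instance at the onset of buckling or resonance. A design next to such a jump is unsafe, however good its objective value. Audet, Batailly and Kojtych [1] model this situation by

$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad c_j(x)\le 0\ \ (1\le j\le m),\qquad d(x)\le 0, \tag{1.1}
$$

where $f$ and the $c_j$ come from a blackbox and $d$ keeps $x$ away from their discontinuities.

From a mathematical point of view, the difficulty is that $d$ is not an output. Finitely many evaluations may show that a point is unsafe, but in general they cannot show that it is safe. This work asks whether the optimal value can nevertheless be reached, how quickly, and whether the iterates can be safe.

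### Literature review

Direct search for discontinuous functions was analyzed by Vicente and Custódio [20]. DiscoMads [1] addresses (1.1) by combining the progressive barrier [4] with a random revealing poll. Audet, Bouchet and Bourdin used this poll to repair a result of [20] in [2]. They then developed it into a covering step [3], which yields local minimizers of lower semicontinuous functions with sufficiently thick continuity sets. A mesh-free progressive barrier method appears in [5]. These convergence results are asymptotic, and those of [2, 3, 5, 20] concern functions that can be evaluated. No rate for (1.1) seems to have been published.

Problem (1.1) is related to semi-infinite programming. There, discretization has polynomial rates in the mesh size [19], outer approximations have a derivative-free version [16], and Mitsos [17] obtains feasible points by tightening the constraints and solving global subproblems. Tightening is also used below. Here, however, the error that it must absorb is unknown.

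A third line of work reconstructs discontinuities. Bisection along grid lines followed by interpolation is standard in active learning, where it gives polynomial rates for boundaries of finite smoothness [9]. Exponential rates are known for special classes such as halfspaces [21]. Marx et al. [15] and Henrion, Korda and Lasserre [12] describe the graph of a discontinuous function by a polynomial in one more variable. This is the closest precedent for the enclosures used here. Their guarantees include polynomial $L^1$ rates, probabilistic error bounds and exact representations in algebraic cases.

The proof borrows the auxiliary polynomial and extrapolation scheme of transcendence theory. Trapping analytic sets by polynomials is also the principle behind [7, 18], and extrapolation from equispaced samples is studied in [10].

### Modeling

The model is that of [1], on a bounded domain. After rescaling, $X\subseteq[0,1]^n$, and a point $x^0\in X$ is given. An evaluation at $x$ either reports that $x\notin X$ or returns real numbers $c_0(x)=f(x),c_1(x),\dots,c_m(x)$. Given a set $J\subseteq\{0,\dots,m\}$ of revealing outputs and parameters $\tau>0$, $r_{\rm d}\ge0$ and $r_{\rm e}>0$, the unsafe region is

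$$
D=\{y\in X:\ \exists j\in J,\ \exists z\in X,\ \|y-z\|<r_{\rm d},\ |c_j(y)-c_j(z)|>\tau\|y-z\|\}. \tag{1.2}
$$

With the convention $\operatorname{dist}(x,\emptyset)=\infty$, the remoteness constraint and the violation are

$$
d(x)=\max\Big(0,\,1-\frac{\operatorname{dist}(x,D)}{r_{\rm e}}\Big),\qquad
\hat h(x)=\sum_{j=1}^m\max(c_j(x),0)^2+d(x)^2. \tag{1.3}
$$

The feasible set is $\hat\Omega=\{x\in X:\hat h(x)=0\}$, and the set where $d>0$ is called the margin. To cover infeasible problems as well, let

$$
h^*=\inf_X\hat h,\qquad \operatorname{val}(t)=\inf\{f(x):x\in X,\ \hat h(x)\le h^*+t\},\qquad f^*=\lim_{t\downarrow0}\operatorname{val}(t).
$$

If $X$ is compact and the outputs are lower semicontinuous, then $X^*=\{x\in X:\hat h(x)=h^*,\ f(x)=f^*\}$ is nonempty. It consists of the minimizers of $f$ among the points of least violation, so it is the solution set of (1.1) when $\hat\Omega\ne\emptyset$.

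The main contribution is Theorem 4.15. For a compact domain and a bounded, subanalytic, quasi-continuous output vector, it recovers $d$, $h^*$ and $f^*$ to accuracy $\varepsilon$ with a number of evaluations polynomial in $\log(1/\varepsilon)$. It also gives exactly feasible iterates under a strict feasibility condition. The algorithm is new and needs no information on the pieces, their number or their singularities. Without subanalyticity, it retains the guarantee of [1], with a semicontinuity hypothesis that this guarantee requires (Theorem 4.12).

Section 2 recalls the results on DiscoMads. Section 3 describes DiscoPoly, and section 4 analyzes it. Section 5 gives lower bounds, and section 6 discusses limitations.

## 2 The DiscoMads guarantee

Let $V^k$ be the cache, that is, the set of points of $X$ evaluated so far. Define $D^k$ by (1.2) with $V^k$ in place of $X$. Define $d^k$ and $h^k$ by (1.3) with $D^k$ in place of $D$. Then $D^k\subseteq D$, $d^k\le d$ and $h^k\le\hat h$. DiscoMads applies the progressive barrier to $h^k$.

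The main result of [1], its Theorem 4.14, assumes bounded trial points and piecewise continuous outputs. It states that a refined point $\hat x\in X$ near which $\hat h$ is piecewise continuous is a local minimizer of $\hat h$ on $X$. The only result on $f$, Theorem 4.10 of [1], concerns subsequences that lie in $\hat\Omega$. The experiments of [1] typically end inside the margin.

Two observations guide the present work. First, lower semicontinuity must be added to the main result, whatever the algorithm. Take $X=[0,1]$, $f=0$ and $J=\{0\}$, with $c_1(x)=3-x$ for $x\le1/2$ and $c_1(x)=x$ otherwise. Then $\hat h=c_1^2$ is piecewise continuous and has no local minimizer.

Second, $d^k$ converges slowly however the points are chosen. If $D$ contains a ball and the cache has $N$ points, then some point of that ball is at distance at least of order $N^{-1/n}$ from the cache. Hence $\sup_X(d-d^k)$ is at least of that order. A faster method must infer that points are unsafe without evaluating them.

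## 3 Algorithmic approach

DiscoPoly samples the graphs and jumps of the outputs (subsection 3.1) and encloses them with polynomials (subsection 3.2). It then builds a virtual cache of unevaluated points (subsection 3.3), from which it proposes the next iterate (subsection 3.4). Iteration $k\ge1$ uses the parameters

$$
q=2^k,\qquad \rho=1/\lceil\log\log(k+2)\rceil,\qquad \eta=e^{-q/k^2}.
$$

The dependence on $k$ is often omitted.

### 3.1 Mechanism for sampling graphs and jumps

Let $\sigma(t)=t/\sqrt{1+t^2}$. Define $u_j:\mathbb R^n\to(-1,1]$ by $u_j=\sigma\circ c_j$ on $X$ and $u_j=1$ elsewhere. The object to be located is

$$
S_j=\partial G_j,\qquad\text{where}\quad G_j=\{(x,t)\in\mathbb R^{n+1}:t<u_j(x)\}.
$$

It contains the graph of $u_j$ and vertical walls above the jumps.

The blackbox is first evaluated on the grid $q^{-1}\mathbb Z^n\cap[-1,2]^n$. Next, for each $j$ and each level $\ell\in k^{-1}\mathbb Z\cap(-1,1)$, consider the grid edges whose ends give different answers to the test $u_j>\ell$. Each such edge is bisected $q$ times, always keeping a half whose ends give different answers. The data set $A_j$ consists of

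- the points $(x,u_j(x))$ with $x$ on the grid;
- the points $(y,t)$ with $t\in q^{-1}\mathbb Z$ and $u_j(y)\le t<u_j(z)$, where $y$ and $z$ are the final ends of a bisection, ordered so that $u_j(y)\le\ell<u_j(z)$.

### 3.2 Mechanism for enclosing the outputs

The box $K=[0,1]^n\times[-2,2]$ is divided into closed cubes of side $\rho$. For a cube $C$, let $C^+\subset\mathbb C^{n+1}$ be the closed polydisc with the same center and radius $\rho$.

**Definition 3.1** (Admissible polynomial). *A real polynomial $Q$ in $n+1$ variables, of degree at most $q$, is* admissible *for $(j,C)$ if $|Q|\le1$ on $C^+$ and $|Q|\le e^{-2q/k}$ on $A_j\cap C^+$. Its* cells *are the $k^2q^n$ connected components of largest volume of $\{w\in\operatorname{int}C:|Q(w)|>\eta\}$, or all the components if there are fewer. Its* residual *is the volume of the part of $C$ outside its cells.*

The zero polynomial is always admissible. For each $(j,C)$, an admissible polynomial is selected whose residual is within $e^{-q}$ of the infimum. This requires no evaluation. One point $(x,t)$ is then chosen in each cell, and the blackbox is evaluated at $x$. The cell is labeled *lower* if $t<u_j(x)$ and *upper* otherwise. Using the cells of index $j$, set

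$$
u_j^-(x)=\sup\{t:(x,t)\text{ is in a lower cell}\},\qquad
u_j^+(x)=\inf\{t:(x,t)\text{ is in an upper cell}\},
$$

with the values $-2$ and $2$, respectively, when these sets are empty.

### 3.3 Virtual cache

Let $v$ be $e^{-q}$ plus the sum of all selected residuals, and define the tolerances

$$
\epsilon_i=v^{1/k^i},\qquad i=1,2,3,4.
$$

Let $R$ be the set of $x\in[0,1]^n$ such that, for every $j$,

$$
-1<u_j^-(x)\le u_j^+(x)<1\quad\text{and}\quad \sigma^{-1}(u_j^+(x))-\sigma^{-1}(u_j^-(x))\le\epsilon_1.
$$

The *virtual cache* $\tilde V$ is a maximal subset of $R$ whose points are at mutual distances at least $v$. It is finite. Its points receive the predicted values $\tilde c_j=\sigma^{-1}\circ u_j^+$. The virtual revealing points form the set

$$
\tilde D=\{y\in\tilde V:\exists j\in J,\ \exists z\in\tilde V,\ \|y-z\|<r_{\rm d},\ |\tilde c_j(y)-\tilde c_j(z)|>\tau\|y-z\|+\epsilon_1\}. \tag{3.1}
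$$

The functions $\tilde d^k$ and $\tilde h$ are defined by (1.3) with $\tilde D$ and $\tilde c_j$ in place of $D$ and $c_j$.

### 3.4 Choice of the iterate

If $\tilde V\ne\emptyset$, the function $\tilde c_0$ is minimized over two subsets of $\tilde V$.

- The *relaxed point* $a^k$ is a minimizer subject to $\tilde h\le\min_{\tilde V}\tilde h+\epsilon_2$.
- The *tightened point* $b^k$, when it exists, is a minimizer subject to $\tilde c_j\le0$ for $j\ge1$ and $\operatorname{dist}(\cdot,\tilde D)\ge r_{\rm e}+\epsilon_2$.

The *candidate* $y^k$ is $b^k$ if this point exists and $\tilde c_0(b^k)\le\tilde c_0(a^k)+\epsilon_3$. Otherwise it is $a^k$.

The predictions may be wrong, so the candidate is evaluated and compared with the true cache. Let $V^k$ be the cache after this evaluation, and let $z^k$ minimize $f$ on

$$
W^k=\{x\in V^k:h^k(x)\le\min\nolimits_{V^k}h^k+1/k\}.
$$

The iterate is

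$$
x^k=\begin{cases}y^k&\text{if } y^k\text{ exists},\ y^k\in W^k\text{ and } f(y^k)\le f(z^k)+1/\log(k+1),\\ z^k&\text{otherwise.}\end{cases} \tag{3.2}
$$

> **DiscoPoly: Enclosing and escaping discontinuous regions**
>
> - **initialization:** fix $J,\tau,r_{\rm d},r_{\rm e}$, evaluate $x^0$ and set $k\leftarrow1$.
> - **search (optional):** make at most $q^n$ evaluations by any method, for instance DiscoMads.
> - **sampling:** evaluate the grid, run the bisections and form the sets $A_j$.
> - **enclosure:** select the polynomials and label their cells.
> - **update:** form $\tilde V$, evaluate the candidate if there is one, and choose $x^k$ by (3.2). Set $k\leftarrow k+1$ and return to the search.

**Figure 1.** The DiscoPoly algorithm.

## 4 Convergence analysis

The central step is to show that a polynomial which is small on the data is small on all of $S_j$, even at cusps far thinner than the grid. A dimension count then supplies such a polynomial that is not small on most of the cube. These two facts make the virtual cache accurate, and Theorem 4.15 follows.

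### 4.1 Preliminaries

The following notion goes back to Kempisty [13].

**Definition 4.1** (Quasi-continuity). *A map $g:X\to\mathbb R^p$ is* quasi-continuous *at $x\in X$ if, for every $t>0$, the set $X$ contains an open ball of $\mathbb R^n$ whose points $y$ satisfy $\|y-x\|\le t$ and $\|g(y)-g(x)\|\le t$.*

Piecewise continuity in the sense of [1] implies quasi-continuity. Thus the first assumption is weaker than the continuity assumption made there.

**Assumption 4.2.** Each $c_j$ with $j\in J$ is quasi-continuous on $X$.

Throughout, *subanalytic* means globally subanalytic [11]. For bounded sets, this is the usual notion [6]. A map is subanalytic if its graph is.

**Assumption 4.3.** The set $X$ is compact, and the vector $(c_0,\dots,c_m)$ is bounded, subanalytic and quasi-continuous on $X$.

Quasi-continuity of the vector holds if the outputs are piecewise continuous and each point of $X$ is attached to the same piece for all of them.

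**Assumption 4.4.** Each epigraph $\{(x,t):x\in X,\ t\ge c_j(x)\}$ is semianalytic. That is, near every point of $\mathbb R^{n+1}$ it is described by finitely many sign conditions on analytic functions.

This covers semialgebraic outputs. It also covers finitely many semianalytic pieces on which each output extends analytically to a neighborhood of the closure of the piece.

The following published facts are used without proof.

**Property 4.5** (Subanalytic sets [6, 11]).

- (S1) Semialgebraic sets are subanalytic, as are restrictions of analytic functions to closed balls or boxes within their domains. The class is stable under first-order definitions, including projections, infima, suprema and distances.
- (S2) A subanalytic function of one variable has finitely many discontinuities. If it tends to $0$ as $t\downarrow0$, it is $O(t^\alpha)$ for some $\alpha>0$.
- (S3) The sets of a subanalytic family have a uniformly bounded number of connected components.
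- (S4) A subanalytic function on $\mathbb R^n$ is analytic on a dense open set. The boundary of a subanalytic subset of $\mathbb R^p$ has dimension less than $p$. The points near which a subanalytic set is an analytic manifold are dense in it, and its other points lie in a subanalytic set of smaller dimension.
- (S5) A closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map (Hironaka's uniformization theorem, [6, Theorem 0.1]).

**Property 4.6** (Real polynomials in $p$ variables, of degree at most $\mu\ge1$).

- (P1) If $C$ is a cube and $C^+$ is the concentric polydisc whose radius is the side of $C$, then $\max_{C^+}|P|\le5^{p\mu}\max_C|P|$. This is Bernstein's growth inequality applied in each variable.
- (P2) If $E\subseteq C$ has positive volume, then $\max_C|P|\le(4p\operatorname{vol}C/\operatorname{vol}E)^\mu\sup_E|P|$ [8].
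- (P3) The complement of the union of the zero sets of $s\ge p$ such polynomials has at most $(4e\mu s/p)^p$ connected components [22].

Constants in $O(\cdot)$ and positive exponents denoted by $\alpha$ depend only on the problem. They may change from line to line. Table 4.1 lists the results.

**Table 4.1.** Results proved for DiscoPoly.

| result | assumptions | covered by |
|---|---|---|
| limit points in $X$ minimize $\hat h$ | 4.2; $\hat h$ quasi-continuous and lower semicontinuous | Theorem 4.12(i) |
| limit points solve (1.1) | 4.2; $X$ compact and convex; all outputs revealing; $r_{\rm d}>0$; $\hat\Omega\neq\emptyset$ | Theorem 4.12(ii) |
| rate with $\gamma<1/(n(n+1))$ | 4.3 | Theorem 4.15 |
| rate with $\gamma<1/n$ | 4.3, 4.4 | Theorem 4.15 |
| eventually feasible iterates | 4.3; condition (4.3) | Theorem 4.15(iv) |

### 4.2 Enclosure analysis

Assumption 4.3 is in force in this subsection, and the index $j$ is dropped. The function $u$ is subanalytic. Since $X$ is closed, $u$ is also quasi-continuous on $\mathbb R^n$.

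Let $\pi_i:\mathbb R^{n+1}\to\mathbb R^n$ delete the $i$th coordinate, and let $\lambda>0$. A point $(x,t)$ is an *$(n+1,\lambda)$-crossing* if $t=u(x)$. For $i\le n$, it is an *$(i,\lambda)$-crossing* if

- $|u(x+se_i)-t|>\lambda$ for all $|s|\le\lambda$, and
- $u(x+se_i)-t$ has one sign for $0<s\le\lambda$ and the opposite sign for $-\lambda\le s<0$.

**Lemma 4.7.** *(i) The set $A$ has $O(kq^n)$ points, each within $2^{-q}$ of $S$. The number $N_k$ of evaluations made up to the end of iteration $k$ is $O(k^3q^n)$.*

*(ii) Let $\lambda\ge1/k$, and let $w=(x,t)$ be an $(i,\lambda)$-crossing with $x\in(-1,2)^n$ and $\pi_i(w)\in q^{-1}\mathbb Z^n$. Then $w$ is within $2^{-q}$ of $A$.*

*Proof.* (i) By (S3), each test $u>\ell$ changes its answer a bounded number of times on each grid line. There are therefore $O(kq^{n-1})$ bisections. Each costs $q$ evaluations and adds at most $2q$ data points. The labels cost $O(\rho^{-n-1}k^2q^n)=O(k^3q^n)$ evaluations. Summing over the iterations gives the bound on $N_k$.

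Points of the graph lie in $S$. For a data point $(y,t)$ of the second kind, $(y,t)\notin G$ and $(z,t)\in G$. The segment between these two points meets $S$ and has length at most $2^{-q}$.

(ii) If $i=n+1$, then $w\in A$. Otherwise, $[t-\lambda,t+\lambda]$ lies in $(-1,1)$ and contains a level $\ell$. On the segment $\{x+se_i:|s|\le\lambda\}$, the test $u>\ell$ agrees with the test $u>t$, and its answer changes only at $x$. Since $1/q\le\lambda$, a grid edge of this segment containing $x$ is bisected, and every retained half contains $x$. The final ends satisfy $u(y)<t<u(z)$. Hence $(y,t)\in A$, and $\|y-x\|\le2^{-q}$. ∎

Call a point of $S$ *visible* if, for some $i$ and $\lambda$, it has a neighborhood in $S$ with the following properties: it is an analytic manifold, it consists of $(i,\lambda)$-crossings, and $\pi_i$ maps it diffeomorphically onto an open subset of $\mathbb R^n$.

**Lemma 4.8.** *The visible points are dense in $S$.*

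*Proof.* Let $(x,t)\in S$, and let $O$ be a dense open set on which $u$ is analytic. Above $O$, the set $S$ is the graph of $u$, whose points are visible with $i=n+1$. By quasi-continuity, these points are dense in the whole graph. This settles the case where $(x,t)$ is in the closure of the graph.

Otherwise, there are $\lambda>0$ and an open ball $U\ni x$ such that $|u-t|>2\lambda$ on $U$. The sets $E^\pm=\{y\in U:\pm(u(y)-t)>0\}$ partition $U$. Let $\Gamma$ be their common boundary in $U$. Within $U\times(t-\lambda,t+\lambda)$, the set $S$ equals $\Gamma\times(t-\lambda,t+\lambda)$. In particular, $x\in\Gamma$.

By (S4), arbitrarily close to $x$ there is a point $x'$ near which $\Gamma$ is an analytic manifold of dimension less than $n$. By quasi-continuity, the interiors of both $E^+$ and $E^-$ accumulate at $x'$. Hence $\Gamma$ locally disconnects the space. It is therefore a hypersurface near $x'$, with $E^+$ on one side and $E^-$ on the other. Choosing $e_i$ transversal to it and decreasing $\lambda$ shows that $(x',t)$ is visible. ∎

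The next lemma is an elementary form of the propagation of smallness.

**Lemma 4.9.** *Let $I\subseteq I'$ be compact intervals, of lengths $s$ and at most $2s$. Let $F$ be real on $I'$, and holomorphic with $|F|\le1$ within distance $12s$ of $I'$. If $10\le T\le qs$ and $|F|\le e^{-T}$ on $I\cap q^{-1}\mathbb Z$, then $|F|\le e^{-T/10}$ on $I'$.*

*Proof.* Let $p=\lfloor T/5\rfloor$, so that $p\ge T/10$ and $s/(2p)\ge1/q$. Choose $\theta\in q^{-1}\mathbb Z$ with $s/(2p)\le\theta\le s/p$. The set $I\cap q^{-1}\mathbb Z$ contains $p$ points in arithmetic progression with step $\theta$. On $I'$, the moduli of the associated Lagrange basis polynomials sum to at most

$$
\Big(\frac{2s}{\theta}\Big)^{p-1}\sum_{l=1}^p\frac1{(l-1)!\,(p-l)!}\le\frac{(8p)^{p-1}}{(p-1)!}\le\frac{(8e)^p}{8}.
$$

The interpolant of $F$ is thus bounded on $I'$ by $(8e)^pe^{-5p}/8\le e^{-p}/8$. By Cauchy's estimate, the interpolation error is at most $(2s)^p\max_{I'}|F^{(p)}|/p!\le6^{-p}\le e^{-p}/2$. Therefore $|F|\le e^{-p}\le e^{-T/10}$ on $I'$. ∎

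**Lemma 4.10.** *For all large $k$, every cube $C$ and every admissible polynomial $Q$ satisfy $|Q|\le\eta$ on $S\cap C$.*

*Proof.* The estimate is obtained near a visible point and then transported in the parameter space given by (S5).

*i) Parametrization.* By (S4) and Lemma 4.8, $S$ has dimension $n$. Let $\phi:\mathcal N\to\mathbb R^{n+1}$ be a proper analytic map with $\phi(\mathcal N)=S$ and $\dim\mathcal N=n$. Discard the components of $\mathcal N$ on which $\phi$ has rank less than $n$ everywhere. By Sard's theorem, the image of the discarded part contains no neighborhood in $S$ of a visible point. The image of the remaining part is therefore dense in $S$. It is closed by properness, so it equals $S$.

By analyticity, $\phi$ now has rank $n$ on a dense open set. Let $O$ be a nonempty open set on which $\phi$ is an embedding. By (S4), $\phi(O)$ contains a point near which $S$ is a manifold, necessarily of dimension $n$. Thus $\phi(O)$ contains a nonempty relatively open subset of $S$, and hence a visible point. Consequently, the points where $\phi$ has rank $n$ and a visible image are dense in $\mathcal N$.

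Cover the compact set $\phi^{-1}(K)$ by finitely many closed coordinate balls. It suffices to treat one of them, identified with the closed unit ball $\mathbb B\subset\mathbb R^n$. The map $\phi$ extends holomorphically to a complex neighborhood of $\mathbb B$, with bounded first and second derivatives.

*ii) Good points.* Call $\xi\in\mathbb B$ *$\lambda$-good* if the real ball $B_\lambda(\xi)$ lies in $\mathbb B$ and there is an index $i$ such that

- the Jacobian determinant of $\pi_i\circ\phi$ at $\xi$ has modulus at least $\lambda$, and
- $\phi(B_\lambda(\xi))$ consists of $(i,\lambda)$-crossings.

The sets of $\lambda$-good points increase as $\lambda\downarrow0$, and by i) their union is dense in $\mathbb B$. The supremum over $\mathbb B$ of the distance to the $\lambda$-good points therefore tends to $0$. It is a subanalytic function of $\lambda$. By (S2), there is a constant $\kappa\ge3$ such that, for large $k$ and $\lambda=\rho^\kappa$, every point of $\mathbb B$ is within $\rho^2$ of a $\lambda$-good point.

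Since $1/\lambda=(\log\log k)^{O(1)}$, for large $k$ one also has

$$
\lambda^4\ge1/k\qquad\text{and}\qquad10^{\,n+\lambda^{-4}}\le k. \tag{4.1}
$$

*iii) Estimate near a good point.* Let $a=\phi(\xi_1)\in S\cap C$ with $\xi_1\in\mathbb B$. Take a $\lambda$-good point $\xi_0$, with index $i$, such that $\|\xi_0-\xi_1\|\le\rho^2$. For large $k$, $\phi$ maps the complex ball of center $\xi_1$ and radius $2\rho^2$ to within $\rho/4$ of $a$, hence into $C^+$. On this ball, $F=Q\circ\phi$ is holomorphic, bounded by $1$, and real at real points. Moreover, Cauchy's estimate gives $\|\nabla Q\|=O(1/\rho)$ within $\rho/3$ of $a$.

Let $\Phi=\pi_i\circ\phi$. The inverse of its Jacobian matrix at $\xi_0$ has norm $O(1/\lambda)$, and its second derivatives are bounded. The inverse function theorem gives constants $\theta_1,\theta_2\in(0,1)$ with the following properties. The map $\Phi$ is injective on the complex ball of center $\xi_0$ and radius $\theta_1\lambda$. Its inverse $\Psi$ is holomorphic on the complex ball of center $\Phi(\xi_0)$ and radius $\theta_2\lambda^2$, and is real at real points.

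Let $Y$ be the real cube of center $\Phi(\xi_0)$ and side $\lambda^3$. For $y\in Y\cap q^{-1}\mathbb Z^n$, the point $w=\phi(\Psi(y))$ is an $(i,\lambda)$-crossing within $\rho/4$ of $a$, and $\pi_i(w)=y$. By Lemma 4.7(ii), $w$ is within $2^{-q}$ of a data point, which lies in $C^+$. Hence

$$
|F(\Psi(y))|\le e^{-2q/k}+O(2^{-q}/\rho)\le e^{-q/k}.
$$

Apply Lemma 4.9 to $F\circ\Psi$ in each of the $n$ coordinates in turn, with $s=\lambda^3$ and $I'=I$. This gives $|F\circ\Psi|\le\exp(-10^{-n}q/k)$ on $Y$. Since $\Phi$ is Lipschitz, the same bound holds for $F$ on the closed real ball of center $\xi_0$ and radius $\lambda^4$.

*iv) Transport.* Restrict $F$ to the line from $\xi_0$ to $\xi_1$, parametrized by arc length from $\xi_0$. With $s=\lambda^4$, apply Lemma 4.9 successively to $I=[(l-1)s,ls]$ and $I'=[(l-1)s,(l+1)s]$, for $l=1,2,\dots$. The point $\xi_1$ is reached after at most $\lambda^{-4}$ steps. All the complex neighborhoods involved lie in the ball of radius $2\rho^2$ used in iii).

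By (4.1), the exponent $T$ stays in $[q/k^2,q/k]$ throughout iii) and iv). Thus the condition $10\le T\le qs$ holds at every application, and $|Q(a)|=|F(\xi_1)|\le e^{-q/k^2}$. All thresholds on $k$ are independent of $a$, $C$ and $Q$. ∎

Set $\beta=1/(n+1)$, or $\beta=1$ if Assumption 4.4 also holds.

**Lemma 4.11.** *For all large $k$, $v\le\exp(-q^\beta/k^3)$.*

*Proof.* There are only $O(\rho^{-n-1})$ pairs $(j,C)$. It suffices to exhibit, for each of them, an admissible polynomial with residual $O(\exp(-\alpha q^\beta k^{-5/2}))$.

*i) General case.* Let $\mu$ be the least integer with $\binom{\mu+n+1}{n+1}>\#A$. By Lemma 4.7, $\mu=O((kq^n)^{1/(n+1)})$, so $\mu\le q$ for large $k$. By linear algebra, a nonzero polynomial $P$ of degree at most $\mu$ vanishes on $A$. Normalize it so that $\max_C|P|=1$. By (P1), $Q=5^{-(n+1)\mu}P$ is admissible.

Apply (P3) to $Q-\eta$, $Q+\eta$ and the equations of the faces of $C$. The set $\{w\in\operatorname{int}C:|Q(w)|>\eta\}$ has $O(\mu^{n+1})=O(kq^n)$ components. For large $k$, all of them are cells. The residual is then the volume of $\{w\in C:|Q(w)|\le\eta\}$, which is $O(\eta^{1/\mu})$ by (P2). Finally,

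$$
\frac{\log(1/\eta)}{\mu}=\frac{q}{k^2\mu}\ge\alpha\,q^{1/(n+1)}k^{-5/2}.
$$

*ii) Semianalytic case.* The set $X$ is a horizontal slice of the epigraph, so it is semianalytic. As the output is bounded, $G$ is semianalytic too. For $a\in K$, let $g_a$ be the product of the functions, not identically zero, in a description of $G$ near $a$. Then $g_a\not\equiv0$, and $g_a$ vanishes on $S$ near $a$.

Near $a$, the set $\{|g_a|\le t\}$ has volume $O(t^\alpha)$. Indeed, after a linear change of variables, Weierstrass preparation writes $g_a$ as a unit times a monic polynomial in one variable. Moreover, a monic polynomial of degree $\mu\ge1$ has modulus at most $t$ only within $t^{1/\mu}$ of its roots.

Rescale $g_a$ and choose $\varrho_a>0$ so that $g_a$ is holomorphic and bounded by $1/2$ on the polydisc of center $a$ and radius $4\varrho_a$, and so that the preceding properties hold at its real points. Finitely many polydiscs of center $a$ and radius $\varrho_a$ cover $K$. For large $k$, each $C^+$ lies in one of the corresponding polydiscs of radius $2\varrho_a$.

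On that polydisc, the Taylor polynomial $Q$ of $g_a$ at $a$, of degree $q$, satisfies $|Q-g_a|\le2^{-q}$. This follows from Cauchy's estimates on complex lines through $a$. By Lemma 4.7(i), $g_a=O(2^{-q})$ on $A\cap C^+$. Hence $Q$ is admissible for large $k$.

The set $E=\{w\in\operatorname{int}C:|g_a(w)|>2\eta\}$ lies in $\{|Q|>\eta\}$. By (S3), it has a bounded number of components. The cells of $Q$ therefore have total volume at least $\operatorname{vol}E$, and the residual is $O(\eta^\alpha)=O(e^{-\alpha q/k^2})$. ∎

### 4.3 Iterates analysis

#### 4.3.1 Quasi-continuous outputs: Results based on the grid

The first theorem uses only the grid and rule (3.2). Part (i) is the counterpart of [1, Theorem 4.14]. Its proof is a density argument of the kind used in [1, 3].

**Theorem 4.12.** *Suppose that Assumption 4.2 holds.*

*(i) The functions $d^k$ converge uniformly to $d$, and $\limsup_k\hat h(x^k)\le\hat h(x)$ for every $x\in X$ at which $\hat h$ is quasi-continuous. In particular, let $\hat x\in X$ be an accumulation point of $\{x^k\}$ at which $\hat h$ is lower semicontinuous. Then $\hat x$ is a local minimizer of $\hat h$ on $X$ if $\hat h$ is quasi-continuous near $\hat x$, and a global minimizer if $\hat h$ is quasi-continuous on $X$.*

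*(ii) If $X$ is compact and convex, $J=\{0,\dots,m\}$, $r_{\rm d}>0$ and $\hat\Omega\ne\emptyset$, then every accumulation point of $\{x^k\}$ is a global solution of (1.1).*

*Proof.* (i) Every open ball contained in $X$ meets $V^k$ for large $k$. The inequalities in (1.2) are strict, so Assumption 4.2 makes $\bigcup_kD^k$ dense in $D$. Hence $d^k$ increases pointwise to $d$. By Dini's theorem, the convergence is uniform on $[0,1]^n$. Since $x^k\in W^k$,

$$
\hat h(x^k)\le h^k(x^k)+o(1)\le\min\nolimits_{V^k}\hat h+o(1). \tag{4.2}
$$

If $\hat h$ is quasi-continuous at $x$, then $\limsup_k\min_{V^k}\hat h\le\hat h(x)$. Lower semicontinuity at $\hat x$ gives the remaining claims.

(ii) Let $x\in\hat\Omega$. Then $x\notin D$, so $|c_j(y)-c_j(x)|\le\tau\|y-x\|$ for all $j$ and all $y\in X\cap B_{r_{\rm d}}(x)$. The convex set $X$ has nonempty interior by Assumption 4.2. It therefore contains a grid point $y$ with $\|y-x\|=O(1/q)$.

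For this point, $h^k(y)\le\hat h(y)=O(q^{-2})$, so $y\in W^k$ for large $k$. Equations (3.2) and (4.2) give $\limsup_kf(x^k)\le f(x)$ and $\hat h(x^k)\to0$. An accumulation point $\hat x$ thus satisfies $d(\hat x)=0$. It lies outside $D$, so all outputs are continuous at $\hat x$. Consequently, $\hat x\in\hat\Omega$ and $f(\hat x)\le f(x)$. ∎

#### 4.3.2 Subanalytic outputs: Results based on the enclosures

For $x,y\in X$, say that $y$ is *$t$-close* to $x$ if $\|y-x\|\le t$ and $|c_j(y)-c_j(x)|\le t$ for all $j$. A subset of $X$ is *$t$-dense* if it contains a $t$-close point to every $x\in X$.

**Lemma 4.13.** *Under Assumption 4.3, there is $\alpha>0$ such that the following hold for all small $t>0$.*

*(i) For each $x\in X$, the set $X$ contains an open ball of radius $t$ whose points are $t^\alpha$-close to $x$.*

*(ii) Let $Y\subseteq X$ be $t$-dense, and let $c_j\le w_j\le c_j+t$ on $Y$. Define $D_Y$ by (3.1) with $Y,w_j,t$ in place of $\tilde V,\tilde c_j,\epsilon_1$. Then $D_Y\subseteq D$, and every point of $D$ is within $t^\alpha$ of $D_Y$.*

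*Proof.* (i) Let $\omega(t)$ be the infimum of the numbers $s$ such that the statement holds with $s$ in place of $t^\alpha$. The graph of the output vector is bounded, so $X$ has a finite $s/2$-dense subset for every $s>0$. Each point of this subset has a ball of $s/2$-close points. Thus $\omega(t)\to0$ as $t\downarrow0$, and (S1) and (S2) apply.

(ii) Differences of $w_j$ and of $c_j$ differ by at most $t$, which gives $D_Y\subseteq D$. Assume that $D\ne\emptyset$. Let $D_s$ be the set of $y\in X$ for which some $z\in X$ and $j\in J$ satisfy

$$
\|y-z\|<r_{\rm d}-s,\qquad|c_j(y)-c_j(z)|>\tau\|y-z\|+s.
$$

As $s\downarrow0$, these sets increase to the bounded set $D$. Hence $\sup_{y\in D}\operatorname{dist}(y,D_s)$ tends to $0$, and it is $O(s^\alpha)$ by (S2).

Take $s=(2\tau+4)t$. Let $y\in D_s$, with $z$ and $j$ as above, and let $y',z'\in Y$ be $t$-close to $y,z$. Then $\|y'-z'\|<r_{\rm d}$ and

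$$
|w_j(y')-w_j(z')|>\tau\|y-z\|+s-3t\ge\tau\|y'-z'\|+t.
$$

Thus $y'\in D_Y$. The claim follows after decreasing $\alpha$. ∎

By Lemma 4.11, each $\epsilon_i$ is at most $\exp(-q^\beta/k^7)$ for large $k$. Moreover, $\epsilon_i^\alpha=\epsilon_{i+1}^{\alpha k}$. Hence **any quantity that is $O(\epsilon_i^\alpha)$ is $o(\epsilon_{i+1})$**. This is why the algorithm does not need to know the exponents supplied by (S2).

**Lemma 4.14.** *Under Assumption 4.3, for all large $k$, the set $\tilde V$ is an $\epsilon_1$-dense subset of $X$, and $c_j\le\tilde c_j\le c_j+\epsilon_1$ on $\tilde V$ for all $j$.*

*Proof.* By Lemma 4.10, a cell of index $j$ is a connected set disjoint from $\partial G_j$. It lies entirely in $G_j$ or entirely in its complement, and its label tells which. Therefore $u_j^-\le u_j\le u_j^+$. On $R$, the inequality $u_0\le u_0^+<1$ shows that $R\subseteq X$, and the bounds on $\tilde c_j$ follow.

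If $u_j^-(x)<t<u_j^+(x)$, then $(x,t)$ lies in no cell of index $j$. Thus $\int_{[0,1]^n}(u_j^+-u_j^-)\le v$. By Markov's inequality, all the gaps $u_j^+-u_j^-$ are at most $\sqrt v$ outside a set of volume at most $(m+1)\sqrt v$. The sets $u_j(X)$ lie in a compact subset of $(-1,1)$, and $\sqrt v=o(\epsilon_1)$. Hence $\operatorname{vol}(X\setminus R)\le(m+1)\sqrt v$ for large $k$.

Let $t=v^{1/(3n)}$, and consider a ball of radius $t$ in $X$. The concentric ball of radius $t/2$ has volume of order $v^{1/3}$, so it meets $R$. Since $v<t/2$, the original ball meets $\tilde V$. Lemma 4.13(i) and $t^\alpha\le\epsilon_1$ complete the proof. ∎

The main result can now be stated. The iterate $x^k$ remains current until $N_{k+1}$ evaluations have been made. The bounds therefore hold for every sufficiently large budget.

**Theorem 4.15.** *Suppose that Assumption 4.3 holds, and let $0<\gamma<1/(n(n+1))$. If Assumption 4.4 also holds, any $0<\gamma<1/n$ may be taken. Set $e_k=\exp(-N_{k+1}^\gamma)$. Then the following hold for all large $k$.*

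*(i) $0\le d-\tilde d^k\le e_k$ on $X$.*

*(ii) $\hat h(x^k)\le h^*+e_k$ and $|f(x^k)-f^*|\le e_k$.*

*(iii) If the outputs are lower semicontinuous, then $\operatorname{dist}(x^k,X^*)\le e_k$.*

*(iv) If*

$$
f^*=\inf\{f(x):\ x\in X,\ c_j(x)<0\ \ (1\le j\le m),\ \operatorname{dist}(x,D)>r_{\rm e}\}, \tag{4.3}
$$

*then $x^k\in\hat\Omega$.*

*Proof.* By Lemma 4.7, $N_{k+1}=O(k^3q^n)$. Since $n\gamma<\beta$, it follows that $\epsilon_4\le e_k$ for large $k$. It suffices to bound each error by $\epsilon_4$.

*The remoteness constraint.* By Lemmas 4.13(ii) and 4.14, $\tilde D\subseteq D$ and every point of $D$ is within $o(\epsilon_2)$ of $\tilde D$. This proves (i). Since the outputs are bounded, it also gives $|\tilde h-\hat h|=o(\epsilon_2)$ uniformly on $\tilde V$.

*The relaxed point.* Since $\operatorname{val}(\epsilon_1)\le f^*$, some $x\in X$ satisfies $\hat h(x)\le h^*+\epsilon_1$ and $f(x)\le f^*+\epsilon_1$. Let $y\in\tilde V$ be $\epsilon_1$-close to $x$. Then $\hat h(y)\le h^*+O(\epsilon_1)$. Both $\tilde h(y)$ and $\min_{\tilde V}\tilde h$ are therefore $h^*+o(\epsilon_2)$. Thus $y$ satisfies the constraint defining $a^k$, and

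$$
\hat h(a^k)\le h^*+2\epsilon_2,\qquad\tilde c_0(a^k)\le\tilde c_0(y)\le f^*+3\epsilon_1.
$$

By (S2), $\operatorname{val}(t)\ge f^*-O(t^\alpha)$. Hence

$$
\tilde c_0(a^k)\ge f(a^k)\ge\operatorname{val}(2\epsilon_2)\ge f^*-o(\epsilon_3). \tag{4.4}
$$

*The tightened point.* If $b^k$ exists, then $c_j(b^k)\le\tilde c_j(b^k)\le0$ for $j\ge1$, and $\operatorname{dist}(b^k,D)\ge r_{\rm e}+\epsilon_2-o(\epsilon_2)$. Thus $b^k\in\hat\Omega$, and $f(b^k)\ge f^*$. If it is chosen, then $f(b^k)\le\tilde c_0(a^k)+\epsilon_3$. Whichever point is the candidate,

$$
\hat h(y^k)\le h^*+2\epsilon_2,\qquad|f(y^k)-f^*|\le2\epsilon_3. \tag{4.5}
$$

*Acceptance of the candidate.* By Lemma 4.13(i), the grid points of $X$ form an $O(q^{-\alpha})$-dense set. Lemma 4.13(ii), applied with $w_j=c_j$, gives $0\le\hat h-h^k=o(1/k)$ uniformly on $X$. Hence $\min_{V^k}h^k\ge h^*-o(1/k)$, and (4.5) shows that $y^k\in W^k$. Furthermore,

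$$
\hat h(z^k)\le h^k(y^k)+1/k+o(1/k)\le h^*+2/k,
$$

so $f(z^k)\ge\operatorname{val}(2/k)\ge f^*-O(k^{-\alpha})$. Together with (4.5), this shows that (3.2) selects $x^k=y^k$ for large $k$. Statement (ii) follows.

*Distance to the solutions.* Under lower semicontinuity, compactness implies that

$$
\sup\{\operatorname{dist}(x,X^*):x\in X,\ \hat h(x)\le h^*+t,\ f(x)\le f^*+t\}
$$

tends to $0$ as $t\downarrow0$. By (S2), it is $O(t^\alpha)$. Taking $t=2\epsilon_3$ in view of (4.5) gives $\operatorname{dist}(x^k,X^*)=o(\epsilon_4)$. This proves (iii).

*Exact feasibility.* Let $\chi(t)$ be the infimum of $f$ over the points of $X$ with $c_j\le-t$ for $j\ge1$ and $\operatorname{dist}(\cdot,D)\ge r_{\rm e}+t$. By (4.3), $\chi(t)\to f^*$ as $t\downarrow0$. By (S2), $\chi(2\epsilon_2)\le f^*+o(\epsilon_3)$.

Take a point attaining this infimum within $\epsilon_1$, and an $\epsilon_1$-close point $y\in\tilde V$. Then, for $j\ge1$,

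$$
\tilde c_j(y)\le2\epsilon_1-2\epsilon_2\le0,\qquad\operatorname{dist}(y,\tilde D)\ge\operatorname{dist}(y,D)\ge r_{\rm e}+\epsilon_2.
$$

Hence $b^k$ exists, and $\tilde c_0(b^k)\le\tilde c_0(y)\le f^*+o(\epsilon_3)$. By (4.4), it is the candidate. Therefore $x^k=b^k\in\hat\Omega$. ∎

Statements (i) to (iii) require no constraint qualification. Condition (4.3) holds generically when remoteness is the only constraint besides $x\in X$.

**Corollary 4.16.** *Suppose that Assumption 4.3 holds and $m=0$. For all but finitely many values of $r_{\rm e}$ such that $\hat\Omega\ne\emptyset$, and for all large $k$,*

$$
x^k\in\hat\Omega\qquad\text{and}\qquad f(x^k)\le\inf\nolimits_{\hat\Omega}f+e_k.
$$

*Proof.* The function $s\mapsto\inf\{f(x):x\in X,\ \operatorname{dist}(x,D)\ge s\}$ is nondecreasing. It is subanalytic on the interval where it is finite. Exclude the endpoint of this interval and the finitely many discontinuities. At any other $r_{\rm e}$ in the interval, the left limit is $f^*$, the value is $\inf_{\hat\Omega}f$, and the right limit is the right-hand side of (4.3). These three numbers coincide, and Theorem 4.15 applies. ∎

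## 5 Lower bounds

This section concerns arbitrary deterministic methods that return an answer after each evaluation. In both constructions, $X=[0,1]^n$, $m=0$, $J=\{0\}$, $\tau=2$ and $r_{\rm d}=r_{\rm e}=1/10$.

### 5.1 Optimality of the exponent $1/n$

The first bound adapts the entropy estimate for analytic functions [14] so that it applies to a single problem at all large budgets.

**Proposition 5.1.** *There is a constant $\Lambda$, depending only on $n$, with the following property. For every deterministic method returning an estimate $d_N$ of $d$ after $N$ evaluations, some problem satisfying Assumptions 4.3 and 4.4 has*

$$
\sup\nolimits_X|d-d_N|>\exp(-\Lambda N^{1/n})\qquad\text{for all large }N.
$$

*Proof.* Write $x=(x',x_n)$, and let

$$
g(x')=\frac12+\kappa\sum_{p\in\mathbb N^{n-1}}\xi_p\,e^{-|p|}\cos(10\pi\,p\cdot x'),
$$

where the $\xi_p$ are independent and uniform on $[0,1]$. The function $g$ is analytic. Fix $\kappa>0$ so small that $|g-1/2|\le1/100$ and that the gradient and Hessian of $g$ always have norm at most $1$.

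Let $U_g=\{x\in X:x_n>g(x')\}$. Set $f(x)=1-x_n$ on $U_g$ and $f(x)=-x_n$ elsewhere in $X$. Both assumptions hold. The region $D$ consists of the points at distance less than $r_{\rm d}$ from the opposite piece. For $x\in X$ strictly below the graph of $g$, it follows that

$$
\operatorname{dist}(x,D)=\max(0,\operatorname{dist}(x,U_g)-r_{\rm d}). \tag{5.1}
$$

Denote the remoteness constraint by $d_g$. Consider two functions $g,\bar g$ of this family, and let $\delta=\sup|g-\bar g|\le1/50$. By periodicity, and after exchanging them if necessary, $\bar g(a)-g(a)=\delta$ for some $a\in[2/5,3/5]^{n-1}$.

Let $\nu$ be the upward unit normal to the graph of $\bar g$ above $a$, and put $x=(a,\bar g(a))-\nu/5$. This point lies in $X$, below both graphs. By the Hessian bound, the ball $B_{1/5}(x)$ lies below the graph of $\bar g$, so $d_{\bar g}(x)=0$. Since $\nu_n\ge1/\sqrt2$,

$$
\|x-(a,g(a))\|^2\le\frac1{25}-\frac{\sqrt2\,\delta}5+\delta^2\le\Big(\frac15-\frac\delta2\Big)^2.
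$$

By (5.1), $d_g(x)\ge5\delta$. Hence $\sup_X|d_g-d_{\bar g}|\ge\sup|g-\bar g|$.

Now fix an estimate and a large number $T$. Any two functions $g$ whose constraints are within $e^{-T}$ of this estimate differ by at most $2e^{-T}$. By orthogonality of the cosines, each $\xi_p$ with $|p|\le T/2$ is then confined to an interval of length at most $4\kappa^{-1}e^{-T/2}\le e^{-T/3}$. The number of these indices is of order $T^{n-1}$. The probability that the estimate has error at most $e^{-T}$ is therefore at most $\exp(-\theta T^n)$, where $\theta>0$ depends only on $n$.

Each evaluation has at most two possible outcomes, so there are at most $2^N$ possible estimates $d_N$. Take $T=\Lambda N^{1/n}$ with $\theta\Lambda^n\ge1$. For large $N$, the probability that $d_N$ has error at most $e^{-T}$ is at most $(2/e)^N$. The Borel–Cantelli lemma concludes the proof. ∎

### 5.2 Insufficiency of piecewise continuity

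The second bound shows that the rate and the eventual feasibility of Theorem 4.15 cannot be obtained under the continuity assumption of [1] alone.

**Proposition 5.2.** *Let $n=1$. Consider a deterministic method whose answers $x_N\in X$ converge to the solution whenever $f$ is piecewise continuous and lower semicontinuous and (1.1) has a unique solution. For every positive sequence $\varepsilon_N\to0$, there is a piecewise continuous, lower semicontinuous $f$ such that $d(x_N)>\varepsilon_N$ for infinitely many $N$.*

*Proof.* Let $f_1(x)=-x$ for $x\le1/2$ and $f_1(x)=1-x$ otherwise. Functions $f_i$ are built by adding tents supported in $(0,0.4)$. Let $a_i$ be the infimum of the unsafe region of $f_i$, so that $a_1=0.4$. The construction keeps $a_i\in(0.39,0.4]$ and $f_i(x)=-x$ on $[0,a_i]$. The margin then contains $(a_i-0.1,0.7)$, and the unique solution is $a_i-0.1$.

Put $\delta_i=10^{-i-2}$. Choose $N_i$, larger than its predecessors, such that $\varepsilon_{N_i}<\delta_i$ and the run on $f_i$ satisfies $|x_{N_i}-(a_i-0.1)|<\delta_i$. Choose an interval $[p_i,p_i']\subset(a_i-3\delta_i,a_i-2\delta_i)$, of positive length, that contains none of the first $N_i$ evaluated points. Obtain $f_{i+1}$ by adding a nonnegative tent with this support and slopes $\pm4$.

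The function $f_{i+1}$ has slope $3>\tau$ just to the right of $p_i$. Thus $p_i$ is unsafe, and $a_{i+1}\le p_i$. The tent has height less than $2\delta_i$, so it creates no unsafe point to the left of $a_i-5\delta_i$. Since $5\sum_i\delta_i<0.01$, the stated properties are preserved.

The tents have disjoint supports and heights tending to $0$. The limit $f$ is therefore lower semicontinuous, and continuous except at $1/2$. For every $i$, the runs on $f$ and $f_i$ agree during the first $N_i$ evaluations. The point $p_i$ is unsafe for $f$, and $|x_{N_i}-p_i|<0.1-\delta_i$. Hence $d(x_{N_i})>10\delta_i>\varepsilon_{N_i}$. ∎

## 6 Discussion

Under Assumption 4.3, local minimization of the violation is strengthened to global approximation of both the least violation and the optimal value, at a stretched exponential rate. Under (4.3), the iterates also leave the margin for good after finitely many iterations. The gain comes from revealing unsafe points in a virtual cache, which avoids the $N^{-1/n}$ limit of the true cache.

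These results have several limitations. They concern DiscoPoly on a bounded domain, and they give no rate for DiscoMads itself. They count evaluations only. The polynomial subproblems and the virtual cache are very expensive to compute, exact output values are assumed, and no numerical performance is claimed. The iteration from which the bounds hold depends on the problem and is unknown to the algorithm, so there is no stopping certificate.

Two questions remain open. The exponent $1/n$ is shown to be optimal for recovering $d$, but a faster rate may be possible if only a solution of (1.1) is wanted. For subanalytic outputs whose epigraphs are not semianalytic, the best exponent for recovering $d$ is only known to lie between $1/(n(n+1))$ and $1/n$.
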